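# Extremile extrapolation: The exact cost of converting to other risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

For heavy-tailed distributions, high extremiles are asymptotically proportional to high quantiles, expectiles and Expected Shortfall. We show that these four risk measures are nevertheless not equally easy to estimate when the tail assumption is placed on the extremiles. The data are i.i.d. and nonnegative, their tail index lies in a compact subinterval of $(0,1)$, and their extremiles follow a power law with a remainder of known order $\beta$. At level $1-1/n$, the minimax relative error is of order $n^{-\beta/(2\beta+1)}\log n$ for the extremile. It is of order $1/\log n$ for the quantile and $1/(\log n)^2$ for the expectile and Expected Shortfall, and we obtain the exact constants in these three cases. For scale families of weighted quantile averages satisfying a moment condition, we determine the best polynomial exponent. It is zero unless the weight has a real-analytic density. We also show that extrapolation with the Hill estimator based on $n^a$ order statistics can be inconsistent in this model.

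## 1 Introduction

Let $Y\geq0$ have distribution function $F$, quantile function $q$ and finite mean. For $\tau\in[1/2,1)$, the extremile of Daouia, Gijbels and Stupfler (2019) is

$$\xi_\tau=m(r(\tau)),\qquad m(r)=\int_0^1q_t\,rt^{r-1}dt,\qquad r(\tau)=\frac{\log(1/2)}{\log\tau}.$$

For integer $r$, $m(r)$ is the expected maximum of $r$ independent copies of $Y$. The main competitors of $\xi_\tau$ as a risk measure are the quantile $q_\tau$, the Expected Shortfall (ES) $\nu_\tau=(1-\tau)^{-1}\int_\tau^1q_t\,dt$, and the expectile $e_\tau$, which solves $\tau\mathbb E(Y-e)_+=(1-\tau)\mathbb E(e-Y)_+$. If $F$ is heavy-tailed with index $\gamma\in(0,1)$, Propositions 3 and 6 of Daouia *et al.* (2019) give, as $\tau\uparrow1$,

$$\frac{\xi_\tau}{\mathcal G(\gamma)}\sim q_\tau\sim(1-\gamma)\nu_\tau\sim(\gamma^{-1}-1)^\gamma e_\tau,\qquad \mathcal G(\gamma)=\Gamma(1-\gamma)(\log2)^\gamma.\tag{1}$$

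These authors estimate $\xi_\tau$ beyond the sample maximum in two ways. One converts an extrapolated quantile by means of (1). The other, which they favor, extrapolates an intermediate extremile. Both are analyzed under a second-order condition on $q$, and both have the same limit distribution. Yet the extrapolation step of the second method only requires the extremiles to be close to a power law. The present paper determines what can be estimated under that weaker assumption.

We find that the tail index and the extreme extremiles keep their classical polynomial rates, provided the Hill estimator is replaced. The conversions in (1) lose these rates, and no other estimator of quantiles, expectiles or ES recovers them. The minimax errors of these three measures are logarithmic, and we compute them with their constants. We then determine the best polynomial exponent for a general class of distortion risk measures. Within that class, no measure that depends only on the quantiles above its level admits a polynomial rate. Daouia *et al.* (2019) count the dependence of extremiles on the whole distribution among their merits, and this result gives that merit a statistical meaning.

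Minimax theory for tails goes back to Hall and Welsh (1984); see also Drees (2001), Novak (2014) and, for adaptive estimation, Boucheron and Thomas (2015) and Lederer *et al.* (2025). These works impose regularity on the density, the survival function or the quantile function. So do the analyses of estimators built from maxima by Ferreira and de Haan (2015) and Oorschot *et al.* (2023). We know of no minimax results for a model specified through extremiles.

Our analytic tools come from Tauberian theory. Logarithmic remainders for Laplace transforms, and oscillating examples showing that their order is optimal, are classical [Freud (1951), Ganelius (1971), Korevaar (2004, Chapter VII)]. To identify the constants we use a local form of the one-sided Bohr inequality of Hörmander (1954). Related extremal problems yield the sharp Tauberian constants of Graham and Vaaler (1981) and Debruyne and Vindas (2018). The statistical problem requires in addition that the extremal oscillations be undetectable from the sample.

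Section 2 introduces the model and quantifies the error in (1). Section 3 treats the estimation of the four risk measures, and Section 4 that of general distortion risk measures. Section 5 discusses the scope of the results. All proofs are in the Supplementary Material that follows it.

## 2 The extremile model

### 2.1 Definition and motivation

Fix $\beta>0$, $M>0$ and $I=[\gamma_1,\gamma_2]$ with $0<\gamma_1<\gamma_2<1$. Let $\mathcal E$ be the class of distributions on $[0,\infty)$ for which there are $c>0$ and $\gamma\in I$ such that

$$\left|\frac{m(r)}{c\,\Gamma(1-\gamma)\,r^\gamma}-1\right|\leq Mr^{-\beta}\quad\text{for all real }r\geq1.\tag{2}$$

The left-hand side vanishes for the Fréchet distribution $q_t=c(-\log t)^{-\gamma}$.

This is the assumption that extremile extrapolation calls for. Indeed, by the Cauchy criterion, (2) holds for some $c$ and $M$ if and only if

$$\sup_{r'\geq r}\left|\log\frac{(r'/r)^\gamma\,m(r)}{m(r')}\right|=O(r^{-\beta})\quad\text{as }r\to\infty.$$

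The usual assumption, of Hall–Welsh type, is placed on the quantiles instead:

$$\left|\frac{q_t}{c(-\log t)^{-\gamma}}-1\right|\leq M'(-\log t)^\beta\quad\text{for all }t\in(0,1).\tag{3}$$

Integrating (3) against $rt^{r-1}dt$ gives (2) whenever $M'\Gamma(1-\gamma+\beta)\leq M\Gamma(1-\gamma)$.

### 2.2 Relating extremiles to quantiles, expectiles and ES

For $F\in\mathcal E$, define the errors of the three conversions in (1) by

$$\Delta^q_\tau=\log\frac{\mathcal G(\gamma)q_\tau}{\xi_\tau},\qquad \Delta^\nu_\tau=\log\frac{\mathcal G(\gamma)(1-\gamma)\nu_\tau}{\xi_\tau},\qquad \Delta^e_\tau=\log\frac{\mathcal G(\gamma)(\gamma^{-1}-1)^\gamma e_\tau}{\xi_\tau}.$$

Their size is governed by

$$h_\tau=\frac{\pi^2}{\beta\log\{1/(1-\tau)\}}.$$

**Proposition 1** *As $\tau\uparrow1$, uniformly over $F\in\mathcal E$:*

*(i) $|\Delta^q_\tau|\leq\{1/2+o(1)\}\,\gamma h_\tau$.*

*(ii) For $\Delta_\tau=\Delta^\nu_\tau$ and for $\Delta_\tau=\Delta^e_\tau$,*

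$$-\frac1{24}-o(1)\leq\frac{\Delta_\tau}{\gamma(1-\gamma)h_\tau^2}\leq\frac1{12}+o(1).$$

*For each $\gamma\in I$, none of the constants $\pm1/2$, $-1/24$ and $1/12$ can be improved uniformly over the members of $\mathcal E$ with index $\gamma$.*

The orders for $q_\tau$ and $\nu_\tau$ are those of Freud's theorem and its version for integrated functions. We need the uniformity and the constants in Section 3.

The extremal distributions have smooth densities. Near the level of interest, they resemble a Fréchet variable whose logarithm has been rounded to a grid of mesh $\gamma h_\tau$. Extremiles average this rounding out to within the tolerance in (2), while the other three measures retain a trace of it.

## 3 Estimation beyond the sample maximum

Let $Y_1,\ldots,Y_n$ be i.i.d. with distribution $F\in\mathcal E$ and order statistics $Y_{1,n}\leq\cdots\leq Y_{n,n}$. The parameters $c$ and $\gamma$ are unknown. We consider levels $\tau_n'$ such that

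$$n(1-\tau_n')=O(1)\quad\text{and}\quad L_n:=\log\frac1{1-\tau_n'}=n^{o(1)}.\tag{4}$$

For a family $T=(T_\tau)$ of risk measures, the *minimax relative error* $R_n(T)$ is the infimum of those $\varepsilon>0$ for which some positive estimator $\widehat T$ satisfies

$$\sup_{F\in\mathcal E}\mathbb P_F\left(\left|\log(\widehat T/T_{\tau_n'})\right|>\varepsilon\right)\leq\frac14.$$

We write $\varepsilon_n=n^{-\beta/(2\beta+1)}$.

### 3.1 Large extremiles

For integer $r$, let $\widehat m(r)$ be the average of the maxima of all subsamples of size $r$. This is the unbiased probability-weighted moment estimator in Section 3.1 of Daouia *et al.* (2019). Its variance is infinite for $\gamma\geq1/2$. We therefore use

$$\widehat D(r)=2\widehat m(r)-\widehat m(2r),$$

in which the largest observation has weight zero. Combinations of this kind are familiar from Hosking *et al.* (1985).

Put $r_n=\lceil n^{1/(2\beta+1)}\rceil$, let $\widehat\gamma$ be the point of $I$ nearest to $\log_2\{\widehat D(2r_n)/\widehat D(r_n)\}$, and define

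$$\widehat\xi^\star=\left(\frac{r(\tau_n')}{r_n}\right)^{\widehat\gamma}\frac{\widehat D(r_n)}{2-2^{\widehat\gamma}}.\tag{5}$$

If either value of $\widehat D$ is zero, set $\widehat\gamma=\gamma_1$ and $\widehat\xi^\star=1$.

**Theorem 1** *Suppose that (4) holds. Then, uniformly over $F\in\mathcal E$,*

$$\widehat\gamma-\gamma=O_{\mathbb P}(\varepsilon_n)\quad\text{and}\quad\log(\widehat\xi^\star/\xi_{\tau_n'})=O_{\mathbb P}(\varepsilon_nL_n).$$

*Moreover, $R_n(\xi)\asymp\varepsilon_nL_n$.*

The lower bound follows Hall and Welsh (1984) and uses only distributions satisfying (3). Enlarging the model from (3) to (2) thus costs nothing in rate when the target is an extremile.

### 3.2 Large quantiles, expectiles and ES

For the other three measures, the same enlargement destroys the polynomial rate.

**Theorem 2** *Suppose that (4) holds. Then, as $n\to\infty$,*

$$R_n(q)\sim\frac{\pi^2\gamma_2}{2\beta L_n}\qquad\text{and}\qquad R_n(\nu)\sim R_n(e)\sim\frac{\pi^4\max_{\gamma\in I}\gamma(1-\gamma)}{16\,\beta^2L_n^2}.$$

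*With $\widehat s=\exp\{\widehat\gamma(1-\widehat\gamma)h_{\tau_n'}^2/48\}$, these errors are asymptotically attained by*

$$\widehat q^\star=\frac{\widehat\xi^\star}{\mathcal G(\widehat\gamma)},\qquad\widehat\nu^\star=\frac{\widehat s\,\widehat q^\star}{1-\widehat\gamma},\qquad\widehat e^\star=\frac{\widehat s\,\widehat q^\star}{(\widehat\gamma^{-1}-1)^{\widehat\gamma}}.$$

The constants do not involve $M$, so the loss occurs however small the tolerance in (2) is. The factor $\widehat s$ centers the asymmetric range in Proposition 1(ii). Without it, the worst-case error is larger by a factor $4/3$.

### 3.3 Estimation based on the Hill estimator

Take $\tau_n'=1-1/n$. With the Hill (1975) estimator $\widehat\gamma_H=k^{-1}\sum_{i=0}^{k-1}\log(Y_{n-i,n}/Y_{n-k,n})$, the two estimators of Daouia *et al.* (2019) read

$$\widehat\xi^{Q,\star}=k^{\widehat\gamma_H}\,\mathcal G(\widehat\gamma_H)\,Y_{n-k,n},\qquad\widehat\xi^{M,\star}=k^{\widehat\gamma_H}\,\frac{\sum_{i=1}^n(i/n)^{r-1}Y_{i,n}}{\sum_{i=1}^n(i/n)^{r-1}},$$

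where $r=r(1-k/n)$. Neither can replace (5) in Theorem 1.

**Theorem 3** *Let $k=\lfloor n^a\rfloor$ with $0<a<1$, and let $\gamma\in I$ and $\vartheta\in(-1,1)$. There are a fixed $F\in\mathcal E$ with index $\gamma$ and a subsequence of sample sizes along which*

$$(\log n)(\widehat\gamma_H-\gamma)\xrightarrow{\ \mathbb P\ }\frac{\vartheta\gamma\pi^2}{2\beta(1-a)},$$

*and both $\widehat\xi^{Q,\star}/\xi_{\tau_n'}$ and $\widehat\xi^{M,\star}/\xi_{\tau_n'}$ converge in probability to*

$$\exp\left\{\frac{\vartheta\gamma\pi^2a}{2\beta(1-a)}\right\}.$$

For the usual choice $a=2\beta/(2\beta+1)$, the limit is $e^{\vartheta\gamma\pi^2}$, whatever $\beta$ is. There is no conflict with the theorems of Daouia *et al.* (2019), whose second-order condition on $q$ excludes this distribution.

## 4 General distortion risk measures

### 4.1 The best polynomial exponent

Let $\mu$ be a probability measure on $(0,\infty)$, and suppose that its Mellin transform

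$$\mathcal M(\zeta)=\int s^\zeta\mu(ds)\quad\text{is finite for every real }\zeta>-1.\tag{6}$$

Consider the distortion risk measures

$$\rho_\tau=\int q_{\tau^s}\,\mu(ds).$$

They are of the type studied under the name of generalized extremiles by Debrauwer *et al.* (2024). A point mass at $1$ gives $q_\tau$. The exponential distribution with median $1$ gives $\xi_\tau$. The uniform distribution on $(0,1)$ gives $\nu_\tau\{1+O(1-\tau)\}$.

Call $\eta\in[0,\beta]$ *admissible* if

$$\sup_{\gamma\in I}|\mathcal M(\eta-\gamma+i\omega)|\leq\exp\left\{-\frac{\pi\eta}{2\beta}|\omega|+o(|\omega|)\right\}\quad\text{as }|\omega|\to\infty.$$

The value $0$ is always admissible. Let $\eta(\mu)$ be the supremum of the admissible values.

**Theorem 4** *Suppose that (6) holds and that $\tau_n'=1-n^{-b}$ with $b\geq1$. Then*

$$\limsup_{n\to\infty}\frac{\log R_n(\rho)}{\log n}=-\min\left\{\frac\beta{2\beta+1},\ b\,\eta(\mu)\right\}.$$

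The first term in the minimum is the cost of estimating $\gamma$. The second is the cost of converting from extremiles to $\rho$.

### 4.2 Examples

*Measures that depend only on the tail.* If some $\eta>0$ is admissible, the image of $s^{\eta-\gamma}\mu(ds)$ under $s\mapsto\log s$ has an exponentially decaying Fourier transform. By Fourier inversion, $\mu$ then has a real-analytic density on $(0,\infty)$.

Hence, if $\mu$ has an atom or vanishes on an interval, $R_n(\rho)$ is not $O(n^{-\epsilon})$ for any $\epsilon>0$. This covers every $\mu$ satisfying (6) that is carried by $(0,1]$, so that $\rho_\tau$ depends only on quantiles of level at least $\tau$. Such measures are the analogues of the extreme Wang risk measures of El Methni and Stupfler (2017).

*From extremiles to quantiles.* For $\alpha\geq1$, let $\mu((s,\infty))=2^{-s^\alpha}$. Then $\rho_\tau$ is the mean of the distribution $K(F)$, where

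$$K(t)=2^{-(\log t/\log\tau)^\alpha}$$

is a weighting function of Prelec (1998). As in the construction of extremiles, $q_\tau$ is a median of $K(F)$. The case $\alpha=1$ is the extremile, and $\mu$ tends to the point mass at $1$ as $\alpha\to\infty$.

Here $\mathcal M(\zeta)=(\log2)^{-\zeta/\alpha}\Gamma(1+\zeta/\alpha)$, so Stirling's formula gives $\eta(\mu)=\beta/\alpha$. At level $1-1/n$, the best exponent is therefore

$$\frac{\beta}{\max(2\beta+1,\alpha)}.$$

The exponent of the extremile persists up to $\alpha=2\beta+1$ and then decreases to zero.

## 5 Discussion

The two ways of stating a tail assumption are not interchangeable. A power remainder for the quantiles passes to the extremiles. A power remainder for the extremiles suffices to estimate them at the classical rate, but supports only logarithmic accuracy for quantiles, expectiles and ES. This gives a theoretical reason to extrapolate extremiles directly, provided the tail index is also estimated from extremiles.

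These are worst-case statements over $\mathcal E$, and they do not say that extremiles are easier to estimate at every distribution. The constants are asymptotic, and since $h_\tau$ decreases slowly they need not be accurate for moderate samples. Theorem 4 identifies exponents only. Finally, the estimator (5) uses the value of $\beta$, and we have not considered adaptation or dependent data.

## Supplementary Material

Constants $C$ and remainder terms are uniform over $F\in\mathcal E$. We write $\widehat f(\omega)=\int f(u)e^{-i\omega u}du$, and $\{t\}$ for the fractional part in the Bernoulli polynomials $B_1(t)=t-1/2$ and $B_2(t)=t^2-t+1/6$.

All lower bounds use the following standard fact. If $F_0,F_1\in\mathcal E$ and their $n$-fold products are at total variation distance less than $1/2$, then

$$R_n(T)\geq\tfrac12\left|\log\frac{T_{\tau_n'}(F_1)}{T_{\tau_n'}(F_0)}\right|.\tag{A.1}$$

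Indeed, for a smaller $\varepsilon$ the two events of successful estimation are disjoint, so they cannot both have probability at least $3/4$.

### A.1 The logarithmic scale

Let $\Lambda(x)=\exp(-e^{-x})$ and $x_\tau=\Lambda^{-1}(\tau)$. For $F\in\mathcal E$, define $w$ and $z$ by

$$q_{\Lambda(x)}=ce^{\gamma x}(1+w(x)),\qquad z(x)=(1-\gamma)\int_0^\infty w(x+v)e^{-(1-\gamma)v}dv.\tag{A.2}$$

With $\psi(u)=\exp((1-\gamma)u-e^u)$, the substitution $t=\Lambda(x)$ gives

$$\frac{m(e^y)}{ce^{\gamma y}}=\Gamma(1-\gamma)+(\psi*w)(y).\tag{A.3}$$

Since $q$ is nonnegative and nondecreasing, $m(e^x)\geq(1-e^{-1})q_{\Lambda(x)}$. Hence

$$q_{\Lambda(x)}\leq Cc\max(1,e^{\gamma x})\quad\text{and}\quad q_{1-s}\leq Ccs^{-\gamma}.\tag{A.4}$$

Put $\bar w(x)=w(\max(x,0))$, and define $\bar z$ from $\bar w$ as in (A.2). Then $|\bar w|\leq C$ and

$$|w(x)-\bar w(x)|\leq Ce^{-\gamma x}\mathbf 1(x<0).\tag{A.5}$$

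The function $e^{\gamma x}(1+\bar w(x))$ is nondecreasing. In the sense of distributions, this means

$$\bar w'\geq-\gamma(1+\bar w).\tag{A.6}$$

By (A.5), $|\psi*(w-\bar w)(y)|\leq Ce^{-\gamma y}\exp(-e^y)$. Using (2) for $y\geq0$ and boundedness for $y<0$, we obtain

$$|\psi*\bar w(y)|\leq Ce^{-\beta y}\quad\text{for all real }y.\tag{A.7}$$

### A.2 Three lemmas

**Lemma 1** *Let $S(x,\omega)=\int\bar w(x+u)e^{-u^2-i\omega u}du$. For all real $x$ and $\omega$,*

$$|S(x,\omega)|\leq C(1+|\omega|)^{1/2}e^{-\beta x+\pi|\omega|/2}.$$

*The same bound holds with $\bar z$ in place of $\bar w$.*

*Proof.* We have $S(\cdot,\omega)=\varphi*\bar w$ with $\varphi(u)=e^{-u^2+i\omega u}$. Let $g$ be the inverse Fourier transform of the entire function

$$\frac{\widehat\varphi(\zeta)}{\widehat\psi(\zeta)}=\frac{\sqrt\pi\,e^{-(\zeta-\omega)^2/4}}{\Gamma(1-\gamma-i\zeta)}.$$

This function has Gaussian decay in every horizontal strip. So $g$ is integrable, $g*\psi=\varphi$, and the inversion contour may be moved to $\operatorname{Im}\zeta=\eta$.

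Stirling's formula gives $|1/\Gamma(s+it)|\leq C(1+|t|)^{1/2}e^{\pi|t|/2}$ for $0\leq s\leq1+2\beta$. Taking $\eta=0$ and $\eta=2\beta$ yields

$$|g(u)|\leq C(1+|\omega|)^{1/2}e^{\pi|\omega|/2}\min(1,e^{-2\beta u}).$$

By Fubini's theorem and (A.7),

$$|S(x,\omega)|=|g*(\psi*\bar w)(x)|\leq Ce^{-\beta x}\int|g(u)|e^{\beta u}du,$$

which proves the bound. It passes to $\bar z$, which is an average of the translates $\bar w(\cdot+v)$ with $v\geq0$. ∎

The next lemma is a local form of Hörmander's (1954) inequality.

**Lemma 2** *Let $A,h,\delta>0$ and $j\in\{1,2\}$. Let $f$ be real and locally of bounded variation, with $f(u)=O(e^{-u^2})$. Suppose that $f^{(j)}\geq-Ae^{-u^2/2}$ in the sense of distributions and that $|\widehat f(\omega)|\leq\delta$ for $|\omega|\leq2\pi/h$. Then, with an absolute constant $C$:*

*(i) If $j=1$, then $|f(0\pm)|\leq Ah/2+C\delta/h$.*

*(ii) If $j=2$ and $f$ is continuous, then $-Ah^2/12-C\delta/h\leq f(0)\leq Ah^2/24+C\delta/h$.*

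*Proof.* For an integer $N\geq2$, let $f_N(u)=\sum_{l\in\mathbb Z}f(u+lNh)$. Let $Q$ be the part of its Fourier series of degree less than $N$. The coefficients of $Q$ are bounded by $\delta/(Nh)$, so $|Q|\leq2\delta/h$ and $|Q^{(j)}|\leq(2\pi/h)^j2\delta/h$. Put $p=f_N-Q$ and take any

$$A'>A\sup_u\sum_le^{-(u+lNh)^2/2}+(2\pi/h)^j2\delta/h.$$

For a shift $u_0$, consider

$$d(u)=p(u)+\frac{A'h^j}{j!}B_j\left(\left\{\frac{u-u_0}h\right\}\right).$$

This function has period $Nh$ and is orthogonal to all trigonometric polynomials of degree less than $N$. On each of the $N$ cells cut out by the nodes $u_0+h\mathbb Z$, it is strictly increasing if $j=1$ and strictly convex if $j=2$.

By the Sturm–Hurwitz theorem, $d$ changes sign at least $2N$ times per period. (Otherwise a trigonometric polynomial of degree less than $N$ would have the same sign pattern, contradicting orthogonality.)

If $j=1$, take $u_0=0$. There is at most one sign change inside each cell and at most one at each node. So $d$ passes from negative to positive values in every cell, and $d(0+)<0<d(0-)$. Since $p$ can only jump upwards,

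$$-A'h/2<p(0-)\leq p(0+)<A'h/2.$$

If $j=2$, then $d$ is continuous and has at most two zeros in each closed cell. It must therefore have exactly two in the interior of each cell. So $d$ is positive at the nodes and negative somewhere in each cell. Taking $u_0=0$ gives $p(0)>-A'h^2/12$.

Next let $u^*$ maximize $p$. Since $p+A'u^2/2$ is convex, $p$ is differentiable at $u^*$ with derivative zero. With $u_0=u^*-h/2$, we get $d'(u^*)=0$, so $u^*$ minimizes $d$ on its cell. Thus $d(u^*)<0$, which means $\max p<A'h^2/24$.

Finally let $A'$ decrease to its lower bound and let $N\to\infty$. Then $f_N(0\pm)\to f(0\pm)$, and the supremum in that bound tends to $1$. ∎

Now fix $\gamma\in I$ and let $X$ have distribution $\Lambda$. Given a smooth function $w$ with $|w|\leq1/2$ and $\gamma(1+w)+w'>0$, let $F_w$ be the law of $e^{\gamma X}(1+w(X))$. Its quantiles are given by (A.2) with $c=1$, and $F_0$ is a Fréchet law. By (A.3) and $\Gamma(1-\gamma)\geq1$, we have $F_w\in\mathcal E$ as soon as $|\psi*w(y)|\leq Me^{-\beta y}$.

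**Lemma 3** *(i) The total variation distance between $F_w$ and $F_0$ is at most $C\int(|w|+|w'|)e^{-x}dx$.*

*(ii) Let $f(x)=\exp(-(x-x_0)^2/\sigma^2+i\omega x)$, with $0<\sigma\leq1$ and $|\omega|\geq1$. For all real $y$,*

$$|\psi*f(y)|+|\psi*f'(y)|\leq C|\omega|^{2+\beta}\exp\left(-\frac{\pi|\omega|}2+\frac3{\sigma^2}+\beta(x_0-y)\right).$$

*Proof.* (i) The map $T(x)=x+\gamma^{-1}\log(1+w(x))$ is an increasing diffeomorphism, and $F_w$ is the law of $e^{\gamma T(X)}$. The distance therefore equals

$$\tfrac12\int|\Lambda'(x)-\Lambda'(T(x))T'(x)|\,dx.$$

Now use $|T(x)-x|\leq C|w(x)|$, $|T'-1|\leq C|w'|$ and $\max(\Lambda'(x),|\Lambda''(x)|)\leq e^{-x}$.

(ii) We may assume $\omega\geq1$. Note that $\psi*f'=\psi'*f$ and $\psi'(u)=(1-\gamma-e^u)\psi(u)$. In both convolution integrals, move the argument of $\psi$ to the line $\mathbb R-i\phi$, where $\phi=\pi/2-1/\omega$. There,

$$|\psi(u-i\phi)|=\exp((1-\gamma)u-e^u\cos\phi),$$

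$$|f(y-u+i\phi)|\leq C\exp(-\omega\phi+3/\sigma^2+\beta(x_0-y+u)).$$

The second bound uses $e^{-v^2/\sigma^2}\leq e^{\beta^2/4-\beta v}$. Since $\cos\phi\geq1/(2\omega)$, the remaining integral $\int(1+e^u)\exp((1-\gamma+\beta)u-e^u\cos\phi)\,du$ is at most $C\omega^{2+\beta}$. ∎

### A.3 Proof of Proposition 1

*Step 1: bounds for $w$ and $z$.* For large $x$, put $h=\pi^2/(\beta x-5\log x)$. On $|\omega|\leq2\pi/h$, the bound in Lemma 1 is at most $\delta=Cx^{-9/2}$. Thus $\delta/h=o(h^2)$.

By (A.6), $f(u)=\bar w(x+u)e^{-u^2}$ satisfies the assumptions of Lemma 2(i) with

$$A=\gamma+C\sup_u|\bar w(x+u)|e^{-u^2/4}.$$

As $\bar w$ is bounded and left-continuous, this first gives $w(x)=O(1/x)$. It follows that $A=\gamma+O(1/x)$, and a second application gives

$$|w(x)|\leq(1/2+o(1))\gamma h.\tag{A.8}$$

Next, $\bar z'=(1-\gamma)(\bar z-\bar w)$, so $\bar z$ and $\bar z'$ are bounded and are $O(1/x)$ as $x\to\infty$. By (A.6), $\bar z''\leq\gamma(1-\gamma)+C(|\bar z|+|\bar w|)$. Lemma 2(ii) therefore applies to $f(u)=-\bar z(x+u)e^{-u^2}$ with $A=\gamma(1-\gamma)+O(1/x)$, and

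$$-\frac1{24}-o(1)\leq\frac{z(x)}{\gamma(1-\gamma)h^2}\leq\frac1{12}+o(1).\tag{A.9}$$

*Step 2: the risk measures.* Let $x=x_\tau$ and $p=1-\tau$, so that $h\sim h_\tau$. From (2) and (A.2),

$$\xi_\tau=ce^{\gamma x}\mathcal G(\gamma)(1+O(p^\beta)),\qquad\nu_\tau=\frac{ce^{\gamma x}}{1-\gamma}(1+z(x))(1+O(p)).\tag{A.10}$$

With (A.8) and (A.9), this proves the bounds for $\Delta^q_\tau$ and $\Delta^\nu_\tau$.

The expectile solves $(1-2p)\mathbb E(Y-e)_+=p(e-\mathbb EY)$, and $\mathbb E(Y-e)_+=\sup_{0<s\leq1}s(\nu_{1-s}-e)$. This gives the known representation [see Bellini *et al.* (2014)]

$$e_\tau=\sup_{0<\lambda\leq1/p}\frac{(1-2p)\lambda\,\nu_{1-\lambda p}+\mathbb EY}{(1-2p)\lambda+1}=(1+O(p))\sup_{0<\lambda\leq1/p}\frac{\lambda\,\nu_{1-\lambda p}}{1+\lambda}+O(c).$$

By (A.4), the last fraction is at most $Ccp^{-\gamma}\lambda^{1-\gamma}/(1+\lambda)$. At $\lambda=1$ it is at least $cp^{-\gamma}/4$ for small $p$. So $\lambda$ may be restricted to a fixed compact subset of $(0,\infty)$.

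Write $\lambda=(\gamma^{-1}-1)e^{-u}$ and $x^*=x-\log(\gamma^{-1}-1)$. Using (A.10) and the Lipschitz continuity of $\bar z$, we get, for a constant $U$,

$$e_\tau=\frac{ce^{\gamma x}}{(\gamma^{-1}-1)^\gamma}(1+O(p^{\gamma_1}))\max_{|u|\leq U}\frac{1+z(x^*+u)}{\Theta(u)},\tag{A.11}$$

where

$$\Theta(u)=\gamma e^{(1-\gamma)u}+(1-\gamma)e^{-\gamma u}=1+\tfrac12\gamma(1-\gamma)u^2+O(|u|^3).$$

The function $\Theta$ is convex with minimum $\Theta(0)=1$. So (A.9) gives the bounds for $\Delta^e_\tau$.

*Step 3: least favorable distributions.* For large $x_0$, put

$$\sigma=x_0^{-1/4},\qquad h=\frac{(1-\sigma)\pi^2}{\beta x_0},\qquad\chi(x)=e^{-(x-x_0)^2/\sigma^2}.$$

Let $P$ be the Fejér mean of order $N=\lceil x_0\rceil$ of $B_2(\{\cdot\})/2$:

$$P(v)=\sum_{l=1}^N\left(1-\frac lN\right)\frac{\cos2\pi lv}{2\pi^2l^2}.$$

Then $|P|\leq1/12$ and $|P'|\leq1/2$. Since $1-P''$ is the Fejér kernel, $P''\leq1$ and $\int_0^1|P''|\leq2$. As $x_0\to\infty$, $P\to B_2/2$ uniformly on $[0,1]$, and $P'\to B_1$ locally uniformly on $(0,1)$.

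For a phase $t\in[0,1]$, define

$$z(x)=(1-\sigma)\gamma(1-\gamma)h^2\chi(x)\,P\left(t+\frac{x-x_0}h\right),\qquad w=z-\frac{z'}{1-\gamma}.\tag{A.12}$$

Integration by parts shows that $w$ and $z$ are related as in (A.2). Since $|\chi^{(j)}|\leq C\sigma^{-j}\chi^{1/2}$ for $j\leq2$,

$$w=-(1-\sigma)\gamma h\chi P'+O(h^2\sigma^{-1}\chi^{1/2}),\qquad w'=-(1-\sigma)\gamma\chi P''+O(h\sigma^{-1}\chi^{1/2}),\tag{A.13}$$

where $P'$ and $P''$ are evaluated at $t+(x-x_0)/h$. As $h/\sigma=o(\sigma)$, we have for large $x_0$

$$\gamma w+w'\geq-\gamma(1-\sigma/2)\chi^{1/2}.\tag{A.14}$$

Hence $F_w$ is well defined.

The function $z$ is a combination of functions $\chi(x)e^{i\omega x}$ whose coefficients have absolute sum at most $1$. Every frequency satisfies $\pi|\omega|/2\geq\pi^2/h\geq\beta x_0+\beta x_0^{3/4}$. Lemma 3(ii) gives

$$|\psi*w(y)|\leq Cx_0^{2+\beta}\exp(-\beta x_0^{3/4}+3x_0^{1/2})\,e^{-\beta y}.\tag{A.15}$$

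Thus $F_w\in\mathcal E$ for large $x_0$.

*Step 4: sharpness.* Take $x_0=x_\tau$. By (A.10), (A.12) and (A.13), for fixed $t$,

$$\frac{\Delta^q_\tau}{\gamma h_\tau}\to\frac12-t\quad(0<t<1),\qquad\frac{\Delta^\nu_\tau}{\gamma(1-\gamma)h_\tau^2}\to\frac{B_2(t)}2.\tag{A.16}$$

The first limit approaches $\pm1/2$ as $t$ approaches $0$ or $1$. The second equals $1/12$ at $t=0$ and $-1/24$ at $t=1/2$.

For the expectile, take $x_0=x^*$. If $t=0$, the maximum in (A.11) lies between $1+z(x_0)$ and $1+\sup z$. This gives the limit $1/12$.

Now let $t=1/2$. For $|u|\geq h$, the ratio in (A.11) is at most $1-(5/12-o(1))\gamma(1-\gamma)h^2$, which is less than its value at $u=0$. For $|u|\leq h$, the relations $P'(1/2)=0$, $P''\leq1$ and $\chi(x_0+u)=1+o(1)$ give

$$z(x_0+u)\leq z(x_0)+\tfrac12\gamma(1-\gamma)u^2+o(h^2).$$

The maximum is therefore $1+z(x_0)+o(h^2)$, which gives the limit $-1/24$. ∎

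### A.4 Proof of Theorem 1

*Upper bound.* Let $Z$ be the smaller of the maxima of two disjoint blocks of size $r$. It equals the sum of the two maxima minus the overall maximum. Hence $\widehat D(r)$ is the average, over all permutations of the sample, of a mean of $\lfloor n/(2r)\rfloor$ independent copies of $Z$. This is Hoeffding's (1963) representation, and it gives

$$\operatorname{Var}\widehat D(r)\leq\mathbb EZ^2/\lfloor n/(2r)\rfloor.$$

Now $Z$ has the law of $q_{\Lambda(X^*+\log r)}$, where $X^*$ is the minimum of two independent copies of $X$. Since $\mathbb P(X^*>x)\leq e^{-2x}$ and $\gamma_2<1$, (A.4) yields $\mathbb EZ^2\leq Cc^2r^{2\gamma}$. By (2) and Chebyshev's inequality, for $r\in\{r_n,2r_n\}$,

$$\widehat D(r)=c\,\Gamma(1-\gamma)(2-2^\gamma)r^\gamma(1+O_{\mathbb P}(\varepsilon_n)).$$

This gives $\widehat\gamma-\gamma=O_{\mathbb P}(\varepsilon_n)$. Substituting in (5), and using (2) at $r(\tau_n')\geq n/C$, gives the bound for $\widehat\xi^\star$.

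*Lower bound.* Put $x_1=(\log n)/(2\beta+1)$ and $\lambda=1+a_0\varepsilon_n$, where $a_0>0$ is a small constant. Let $T(x)=x$ for $x\leq x_1$ and $T(x)=x_1+(x-x_1)/\lambda$ for $x>x_1$. We compare the laws of $e^{\gamma_2X}$ and $e^{\gamma_2T(X)}$.

The second law has index $\gamma=\gamma_2/\lambda$, which lies in $I$ for large $n$. With $\delta=\gamma_2-\gamma$ and $c=e^{\delta x_1}$, its function $w$ satisfies

$$|w(x)|\leq\delta(x_1-x)_+\leq(a_0/\beta)e^{-\beta x}.\tag{A.17}$$

So it satisfies (3), and it belongs to $\mathcal E$ for small $a_0$.

The likelihood ratio of $T(X)$ with respect to $X$ is $1$ below $x_1$. At $x_1+v$, $v>0$, it equals

$$\lambda\exp\left(-(\lambda-1)v+e^{-x_1}(e^{-v}-e^{-\lambda v})\right)\in[1-(\lambda-1)v,\ \lambda].$$

The chi-square divergence is thus at most

$$(\lambda-1)^2e^{-x_1}\int_0^\infty(1+v)^2e^{-v}dv=5a_0^2/n.$$

So (A.1) applies for small $a_0$. By (2), the logarithms of the two extremiles differ by $\delta(x_{\tau_n'}-x_1)+O(\delta+n^{-\beta})$. Under (4), this is of order $\varepsilon_nL_n$. ∎

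### A.5 Proof of Theorem 2

*Upper bounds.* Write $\tau=\tau_n'$. By (4), $\varepsilon_nL_n=o(h_\tau^2)$. Theorem 1 then gives

$$\log\frac{q_\tau}{\widehat q^\star}=\Delta^q_\tau+o_{\mathbb P}(h_\tau^2),\qquad\log\frac{\nu_\tau}{\widehat\nu^\star}=\Delta^\nu_\tau-\frac{\gamma(1-\gamma)}{48}h_\tau^2+o_{\mathbb P}(h_\tau^2),$$

and the second expansion also holds for the expectile. The upper bounds follow from Proposition 1, since $[-1/24,1/12]$ has midpoint $1/48$ and half-length $1/16$.

*Lower bounds.* Consider the distributions (A.12). The function $\chi(x)e^{-x}$ is unimodal, with maximum $O(e^{-x_0})$ and integral $O(\sigma e^{-x_0})$. Summing over cells of length $h$ and using $\int_0^1|P''|\leq2$, we obtain from (A.13)

$$\int(|w|+|w'|)e^{-x}dx\leq C(\sigma+h)e^{-x_0}.$$

In Step 4 of Section A.3 we have $x_0=x_\tau+O(1)$, so $ne^{-x_0}=O(1)$ by (4). By Lemma 3(i), the $n$-fold product of each of these distributions is within total variation distance $o(1)$ of that of $F_0$. Hence (A.1) applies to any two of them with the same $\gamma$. Their extremiles at level $\tau$ agree up to a factor $1+O((1-\tau)^\beta)$.

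For the quantile, take $\gamma=\gamma_2$ and the phases $t$ and $1-t$. By (A.16), $\liminf R_n(q)/h_\tau\geq\gamma_2(1/2-t)$, and we let $t\downarrow0$.

For ES and the expectile, take a maximizer $\gamma\in I$ of $\gamma(1-\gamma)$ and the phases $0$ and $1/2$. The resulting constant is $\frac12(\frac1{12}+\frac1{24})=\frac1{16}$. ∎

### A.6 Proof of Theorem 3

*The distribution.* Choose sample sizes $n_j$ such that the points $y_j=x_{1-k(n_j)/n_j}$ satisfy $y_{j+1}\geq2y_j$, with $y_1$ large. Let $w_j$ be the function (A.12) with center $y_j$ and phase $t=(1+\vartheta)/2$. Denote its parameters by $\sigma_j,h_j,\chi_j$, and put $w=\sum_jw_j$.

Within distance $1$ of $y_j$, we have $\sum_{i\neq j}\chi_i^{1/2}=O(e^{-y_j})=o(\sigma_j)$. At distance at least $1$ from all centers, $\sum_i\chi_i^{1/2}<1$ if $y_1$ is large. Hence $\sum_i(1-\sigma_i/2)\chi_i^{1/2}<1$ everywhere, and (A.13) and (A.14) show that $F=F_w$ is well defined. Summing (A.15) shows that $F\in\mathcal E$ if $y_1$ is large.

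*The Hill estimator.* Let $n=n_j$ and write $Y_i=e^{\gamma X_i}(1+w(X_i))$. Then

$$\widehat\gamma_H=\frac\gamma k\sum_{i=0}^{k-1}(X_{n-i,n}-X_{n-k,n})+\frac1k\sum_{i=0}^{k-1}\log(1+w(X_{n-i,n}))-\log(1+w(X_{n-k,n})).$$

The variables $-\log(1-\Lambda(X_i))=X_i+O(e^{-X_i})$ are standard exponential. By Rényi's representation, the first term is $\gamma+O_{\mathbb P}(k^{-1/2}+k/n)$, and $X_{n-k,n}=y_j+O_{\mathbb P}(k^{-1/2})$. Both remainders are $o_{\mathbb P}(h_j)$.

With probability tending to one, the second term is bounded in absolute value by $2k^{-1}\sum_{i=1}^n|w(X_i)|\mathbf 1(X_i>y_j-1)$. By (A.13), this has mean $O(h_j\sigma_j+e^{-y_j})=o(h_j)$.

Again by (A.13), the third term, with its sign, equals $\gamma h_j(t-1/2+o_{\mathbb P}(1))$. Since $h_j\sim\pi^2/(\beta(1-a)\log n)$, the first assertion follows.

*The extrapolated estimators.* Since $w(x)\to0$, we have $Y_{n-\lfloor ks\rfloor,n}/(n/k)^\gamma\to s^{-\gamma}$ in probability, locally uniformly in $s>0$. So the factor multiplying $k^{\widehat\gamma_H}$ in $\widehat\xi^{Q,\star}$ is $\mathcal G(\gamma)(n/k)^\gamma(1+o_{\mathbb P}(1))$.

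In the corresponding factor of $\widehat\xi^{M,\star}$, the weight of $Y_{n-i,n}$ is asymptotic to $k^{-1}(\log2)2^{-i/k}$ for bounded $i/k$, and it is always at most $Ck^{-1}e^{-i/(2k)}$. By (A.4) and the moments of uniform order statistics, $\mathbb EY_{n-i,n}\leq C(n/(i+1))^\gamma$. The terms with very small or very large $i/k$ are thus negligible by Markov's inequality. This factor, divided by $(n/k)^\gamma$, therefore also converges in probability to

$$(\log2)\int_0^\infty2^{-s}s^{-\gamma}ds=\mathcal G(\gamma).$$

Since $\xi_{1-1/n}\sim\mathcal G(\gamma)n^\gamma$, both ratios in the theorem equal $k^{\widehat\gamma_H-\gamma}(1+o_{\mathbb P}(1))$. ∎

### A.7 Proof of Theorem 4

Constants may now also depend on $\mu$, $b$ and the auxiliary exponents. They remain uniform in $\gamma\in I$.

*Step 1: notation.* Let $\kappa$ be the law of $\log s$ under the probability measure $s^{-\gamma}\mu(ds)/\mathcal M(-\gamma)$. Since $x_{\tau^s}=x_\tau-\log s$,

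$$\rho_\tau=ce^{\gamma x_\tau}\mathcal M(-\gamma)\bigl(1+\kappa*w(x_\tau)\bigr).\tag{A.18}$$

By (6) and (A.5), replacing $w$ with $\bar w$ changes $\kappa*w(x)$ by $O(e^{-\beta x})$. In particular, $\kappa*w(x)\to0$ uniformly, by (A.8).

Define $V(v,\omega)=\int e^{-(u-v)^2+i\omega u}\kappa(du)$ and $\delta_0=(1-\gamma_2)/2$. For every $\eta\geq-\delta_0$,

$$\int e^{\eta v}V(v,\omega)\,dv=\sqrt\pi\,e^{\eta^2/4}\,\frac{\mathcal M(\eta-\gamma+i\omega)}{\mathcal M(-\gamma)},\tag{A.19}$$

$$|V(v,\omega)|\leq C_\eta e^{-\eta v}\int e^{-\zeta^2/4}|\mathcal M(\eta-\gamma+i(\omega+\zeta))|\,d\zeta\leq C'_\eta e^{-\eta v}.\tag{A.20}$$

The first relation follows from Fubini's theorem. For the second, write $e^{-y^2}=e^{\eta y}e^{-y^2-\eta y}$ with $y=u-v$, and expand the last factor as a Fourier integral.

*Step 2: upper bound.* By Theorem 1 and (A.18), the estimator $\widehat\xi^\star\mathcal M(-\widehat\gamma)/\mathcal G(\widehat\gamma)$ shows that

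$$R_n(\rho)\leq C\varepsilon_nL_n+C\sup_{F\in\mathcal E}|\kappa*\bar w(x_{\tau_n'})|.\tag{A.21}$$

This tends to zero, which suffices if $\eta(\mu)=0$.

Otherwise, let $\eta>0$ be admissible and $0<\eta'<\eta$. By (A.20),

$$|V(v,\omega)|\leq C\exp\left(-\eta v-\frac{\pi(\eta+\eta')}{4\beta}|\omega|\right).$$

A weighted geometric mean of Lemma 1 and the trivial bound $|S|\leq C$ gives

$$|S(x,\omega)|\leq C(1+|\omega|)^{1/2}\exp\left(-\eta'x+\frac{\pi\eta'}{2\beta}|\omega|\right).$$

Now $\sqrt{\pi/2}\;\kappa*\bar w(x)=\int H(v)\,dv$, where $H(v)=\int\bar w(x-u)e^{-2(u-v)^2}\kappa(du)$. Since $V(v,\cdot)$ is integrable, Parseval's formula gives

$$|H(v)|\leq\frac1{2\pi}\int|V(v,\omega)|\,|S(x-v,\omega)|\,d\omega\leq Ce^{-\eta'x-(\eta-\eta')v}.$$

Also, $|H(v)|\leq CV(v,0)\leq Ce^{\delta_0v}$ by (A.20). Use the first bound for $v\geq-\beta x/\delta_0$ and the second elsewhere. This yields

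$$|\kappa*\bar w(x)|\leq C\exp\bigl(-\eta'x+(\eta-\eta')\beta x/\delta_0\bigr)+Ce^{-\beta x}.$$

Let $\eta'\uparrow\eta$ and take the supremum over admissible $\eta$. Since $x_{\tau_n'}\sim b\log n$, (A.21) gives the upper bound.

*Step 3: lower bound.* Apply (A.1) to the two distributions in Section A.4. By (A.17), (A.18) and (6), $R_n(\rho)\geq\varepsilon_nL_n/C$ for large $n$.

It remains to prove the following. If $R_n(\rho)\leq n^{-b\eta_1}$ for all large $n$, where $0<\eta_1\leq\beta$, then every $\eta\in(0,\eta_1)$ is admissible.

Fix $\epsilon\in(0,1)$. For large $\omega>0$, put $y=(1-\epsilon)\pi\omega/(2\beta)$. We claim that

$$|V(v,\omega)|\leq C\omega^2e^{v_+}e^{-\eta_1(y+v)}\quad\text{for all real }v.\tag{A.22}$$

Since $|V|\leq1$, we may assume that $y+v$ exceeds a large constant. Let $n$ be the largest integer with $x_{\tau_n'}\leq y+v$. Then $x_{\tau_n'}\geq y+v-C$. Put $x_0=x_{\tau_n'}-v\leq y$ and

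$$w(x)=\omega^{-2}e^{-v_+}e^{-(x-x_0)^2}\cos(\omega x+\phi_0),$$

with the phase $\phi_0$ chosen so that

$$\kappa*w(x_{\tau_n'})=\omega^{-2}e^{-v_+}|V(v,\omega)|.$$

The following three properties hold for large $\omega$, uniformly in $v$.

- The law $F_w$ is well defined, because $|w|+|w'|\leq C/\omega$.
- It belongs to $\mathcal E$, because Lemma 3(ii) gives $|\psi*w(x)|\leq C\omega^\beta e^{-\epsilon\pi\omega/2}e^{-\beta x}$.
- By Lemma 3(i) and $b\geq1$, the distance between the $n$-fold products of $F_w$ and $F_0$ is at most $Cn\omega^{-1}e^{-v_+-x_0}\leq Cn^{1-b}/\omega<1/2$.

So (A.1) and (A.18) give $\kappa*w(x_{\tau_n'})\leq CR_n(\rho)\leq Ce^{-\eta_1(y+v)}$. This proves (A.22).

Finally, split the integral in (A.19) into three ranges.

- On $v\leq-y$, the bound $|V|\leq1$ gives a contribution $O(e^{-\eta y})$.
- On $-y\leq v\leq(\eta_1-\eta)y$, (A.22) bounds the integrand by $C\omega^2e^{-\eta y}$.
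- On $v\geq(\eta_1-\eta)y$, (A.20) with a sufficiently large exponent gives a contribution $O(e^{-\eta y})$.

Therefore

$$\sup_{\gamma\in I}|\mathcal M(\eta-\gamma+i\omega)|\leq C\omega^3\exp\left(-(1-\epsilon)\frac{\pi\eta}{2\beta}\,\omega\right).$$

Negative $\omega$ follow by conjugation. Since $\epsilon$ is arbitrary, $\eta$ is admissible. ∎
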